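\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convexity and convergence analysis\\ of sparsity-promoting MAP estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditionally Gaussian models with generalized gamma hyper-priors are widely used to promote sparsity in linear inverse problems. Lindbloom, Glaubitz, and Gelb gave conditions under which the maximum a posteriori (MAP) objective is convex when the sparsifying transform has a kernel and the noise variance is unknown. We give a simpler proof of their theorem. Completing one square reduces both convexity and its strictness to the sign of a function of one variable, so no Hessian is formed. The proof covers every case of the theorem, as well as mixed hyper-prior regimes that it leaves out. We also give short, self-contained proofs of the two accompanying convergence theorems for the generalized iterative alternating sequential (IAS) algorithm.
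\end{abstract}

\noindent\textbf{Key words.} Bayesian inverse problems, generalized gamma hyper-priors, convexity, alternating minimization

\smallskip
\noindent\textbf{AMS subject classifications.} 62F15, 65F22, 65K10

\section{Introduction}\label{sec:intro}

Many reconstruction tasks ask for a vector $\bx\in\R^N$ given data
\begin{equation}\label{eq:data}
\by=F\bx+\mathbf{e},
\end{equation}
where $F\in\R^{M\times N}$ is known and $\mathbf{e}$ is noise. When $R\bx$ is expected to be sparse for some $R\in\R^{K\times N}$, one can give each of its components a Gaussian prior with its own unknown variance. The IAS algorithm then seeks a MAP estimate by updating the variances and $\bx$ in turn. Whether it is sure to find one depends on the convexity of the objective.

For $R=I_N$ and known noise variance, convexity conditions were obtained by Calvetti, Pragliola, Somersalo, and Strang \cite{CPSS}. Tight frames with gamma hyper-priors are treated in \cite[Theorem~2.8]{SW}. Lindbloom, Glaubitz, and Gelb \cite{LGG} allowed an unknown noise variance and any $R$ satisfying the common kernel condition
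\begin{equation}\label{eq:kernel}
\ker(F)\cap\ker(R)=\{\mathbf{0}\}.
\end{equation}
Their main theorem \cite[Theorem~3.2]{LGG} gives conditions for global and local convexity. Its proof, the only one we know at this generality, follows \cite{CPSS}. The objective is split into a likelihood part and a prior part, and the block Hessian of each is computed and rearranged into squares.

\subsection*{Convexity by completing a square}

Our proof rests on one observation. For any chosen point, subtracting a suitable affine function turns all the Gaussian terms into a sum of weighted squares that vanishes at that point. Affine functions play no role in the convexity inequality, so only the hyper-prior is left to examine. The same sum of squares shows how \eqref{eq:kernel} gives strictness.

The square in question is classical. It underlies the formula $\|\bz\|^2/(2t)=\max_{\bp}\{\bp^T\bz-t\|\bp\|^2/2\}$, and hence the convexity of the quadratic-over-linear function \cite[Chapter~3]{BV}. That convexity has been applied to related sparse models by Seeger and Nickisch \cite{SN} and by Micchelli, Morales, and Pontil \cite{MMP}, and to joint estimation of location and scale by Combettes and M\"uller \cite{CM}. The function is not strictly convex, being linear along rays. By keeping the remainder in the formula, we obtain convexity and strictness together and need none of these results.

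\subsection*{Convergence with two blocks}

The convergence theorems \cite[Theorems~3.4 and~3.5]{LGG} are stated there without proof, by analogy with the case $R=I_N$ with known noise variance. The proof of that case uses an auxiliary objective on a closed domain, its subdifferential, a lower bound derived from a differential equation, and a general theorem on block coordinate descent. None of these is needed. All the variances together form a single block, so the two-block comparison familiar from Grippo and Sciandrone \cite{GS} applies; see also \cite{Tseng,MMP}. We write it out in full.

\subsection*{Outline}

Section~\ref{sec:prelim} sets up the model and the algorithm. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:summary} sums up. The proofs are in Appendices~\ref{app:convexity} and~\ref{app:convergence}.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \cite[Section~3]{LGG}, in a notation that treats the noise variance like every other variance.

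\subsection{Notation and nomenclature}

The Euclidean norm is $\|\cdot\|$, and $\R_{++}=(0,\infty)$. A function is \emph{locally convex} at a point if it is convex on a neighborhood of that point. Our objective is smooth on its open domain, so its \emph{stationary points} are the zeros of its gradient.

\subsection{The hierarchical Bayesian model}

Let $\mathbf{e}\,|\,\nu\sim\mathcal{N}(\mathbf{0},\nu I)$ in \eqref{eq:data}, and let $R\bx\,|\,\bth\sim\mathcal{N}(\mathbf{0},\operatorname{diag}(\bth))$. The variances have independent generalized gamma hyper-priors $\nu\sim\mathrm{GG}(\tilde r,\tilde\beta,\tilde\vartheta)$ and $\theta_i\sim\mathrm{GG}(r,\beta,\vartheta_i)$, where $r,\tilde r\neq0$ and the other parameters are positive. Set $\eta=r\beta-3/2$ and $\tilde\eta=\tilde r\tilde\beta-(M+2)/2$. We give the noise the index $0$ and write
\begin{align*}
t_0&=\nu, & \bz_0(\bx)&=F\bx-\by, & (r_0,\eta_0,\vartheta_0)&=(\tilde r,\tilde\eta,\tilde\vartheta),\\
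t_i&=\theta_i, & \bz_i(\bx)&=[R\bx]_i, & (r_i,\eta_i)&=(r,\eta),\qquad i=1,\dots,K.
\end{align*}
Condition \eqref{eq:kernel} says exactly that the affine map $\bz=(\bz_0,\dots,\bz_K)$ is injective. Throughout we assume \eqref{eq:kernel} and
\begin{equation}\label{eq:sign}
r_j\eta_j>0,\qquad j=0,\dots,K.
\end{equation}
Condition \eqref{eq:sign} is automatic when $r_j<0$. It holds in every case of \cite[Theorem~3.2]{LGG}, and it is precisely the range in which the algorithm is defined \cite[Sections~3.2.1 and~3.2.2]{LGG}.

\subsection{MAP estimation and the IAS algorithm}

A MAP estimate minimizes the objective \cite[(3.3)]{LGG}, which now reads
\begin{equation}\label{eq:G}
\G(\bx,\bt)=\sum_{j=0}^K\frac{\|\bz_j(\bx)\|^2}{2t_j}+H(\bt),\qquad
H(\bt)=\sum_{j=0}^K h_j(t_j),\qquad
h_j(s)=\Big(\frac{s}{\vartheta_j}\Big)^{r_j}-\eta_j\log s,
\end{equation}
on $\mathcal{D}=\R^N\times\R_{++}^{K+1}$, with $\G=+\infty$ elsewhere. Starting from any $\bx^{(0)}$, the generalized IAS algorithm \cite[Algorithm~3.1]{LGG} minimizes $\G$ over $\bth$, then $\nu$, then $\bx$. No summand in \eqref{eq:G} contains two different variances, so the first two steps merge:
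\begin{equation}\label{eq:IAS}
\bt^{(k+1)}=\argmin_{\bt}\G(\bx^{(k)},\bt),\qquad
\bx^{(k+1)}=\argmin_{\bx}\G(\bx,\bt^{(k+1)}).
\end{equation}
Remark~\ref{rem:updates} confirms that these updates are well defined and agree with the formulas in \cite{LGG}.

\section{Convexity and convergence}\label{sec:main}

\subsection{Convexity}

Define the thresholds
\begin{equation}\label{eq:tau}
\tau_j=+\infty\quad\text{if } r_j\geq1,\qquad\qquad
\tau_j=\vartheta_j\Big(\frac{\eta_j}{r_j|r_j-1|}\Big)^{1/r_j}\quad\text{if } r_j<1.
\end{equation}

\begin{theorem}\label{thm:convexity}
Under \eqref{eq:kernel} and \eqref{eq:sign}, the objective $\G$ is strictly convex on $\R^N\times\prod_{j=0}^K(0,\tau_j)$. In particular:
\begin{enumerate}
\item For $r,\tilde r\geq1$ and $\eta,\tilde\eta>0$, it is strictly convex on all of $\mathcal{D}$.
\item Suppose that each of the pairs $(r,\eta)$ and $(\tilde r,\tilde\eta)$ either lies in $(0,1)\times\R_{++}$ or has a negative first entry. Then $\G$ is locally convex at every point of $\mathcal{D}$ with
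\[
\nu<\tilde\vartheta\Big(\frac{\tilde\eta}{\tilde r|\tilde r-1|}\Big)^{1/\tilde r}
\quad\text{and}\quad
\theta_i<\vartheta_i\Big(\frac{\eta}{r|r-1|}\Big)^{1/r},\quad i=1,\dots,K.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convexity}.
\end{proof}

Items 1 and 2 are \cite[Theorem~3.2]{LGG}. The first assertion adds strictness in item~2 and covers mixed regimes, such as the choice $r=1$, $\tilde r=-1$ used in the experiments of \cite{LGG}. The same proof gives the version with known noise variance \cite[Corollary~3.3]{LGG}.

\begin{corollary}\label{cor:fixed}
Assume \eqref{eq:kernel} and $r\eta>0$. For each fixed $\nu>0$, the objective is strictly convex in $(\bx,\bth)$ on $\R^N\times\prod_{i=1}^K(0,\tau_i)$.
\end{corollary}

\begin{remark}[The source of strictness]
Lemmas~C.1 and~C.2 of \cite{LGG} assert strict convexity of the prior part and the likelihood part separately. These parts are constant along $\ker(R)$ and $\ker(F)$, respectively. When a kernel is nontrivial, that proof therefore needs a further step, in which the two Hessians are added and \eqref{eq:kernel} is invoked. We never separate the two parts.
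\end{remark}

\subsection{Convergence}

The next two statements are \cite[Theorems~3.4 and~3.5]{LGG}.

\begin{theorem}\label{thm:convex_case}
Assume \eqref{eq:kernel}, $r,\tilde r\geq1$, and $\eta,\tilde\eta>0$. Then $\G$ has exactly one global minimizer, and the iterates \eqref{eq:IAS} converge to it.
\end{theorem}

\begin{theorem}\label{thm:general_case}
Under \eqref{eq:kernel} and \eqref{eq:sign}, the iterates $(\bx^{(k)},\bt^{(k)})$, $k\geq1$, stay in a compact subset of $\mathcal{D}$, and each of their limit points is stationary for $\G$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:convex_case} and~\ref{thm:general_case}]
See Appendix~\ref{app:convergence}.
\end{proof}

With $t_0$ held fixed, and Corollary~\ref{cor:fixed} in place of Theorem~\ref{thm:convexity}, the same proofs give \cite[Theorems~2.3 and~2.4]{LGG}.

\begin{remark}[Limit points need not be local minimizers]
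We do not use \cite[Lemma~A.1]{LGG}, which identifies coordinate-wise minimizers with local minimizers. That identification can fail. Fix $\nu=1$ and take the scalar problem $F=R=1$, $y=6$, $(r,\beta,\vartheta_1)=(-1,\frac72,\frac12)$. Up to a constant,
\[
\G(x,\theta)=\frac{(x-6)^2}{2}+\frac{x^2+1}{2\theta}+5\log\theta .
\]
The updates are $\theta(x)=(x^2+1)/10$ and $x(\theta)=6\theta/(1+\theta)$, so $(2,\frac12)$ is a fixed point. However, $x\mapsto\G(x,\theta(x))$ has derivative $(x-1)(x-2)(x-3)/(x^2+1)$, and hence a strict local maximum at $x=2$.
\end{remark}

\section{Summary}\label{sec:summary}

The convexity theorem of \cite{LGG} follows from one completed square and one scalar second derivative. The convergence theorems then need only compact sublevel sets and the definition of the two updates. Since the dimensions of the $\bz_j$ are never used, the proofs also apply to grouped priors and to several unknown noise variances. Convergence of the whole sequence in the nonconvex regime is not part of these theorems, and we do not address it.

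\appendix

\section{Proof of Theorem~\ref{thm:convexity}}\label{app:convexity}

We first show that $\G$ inherits strict convexity from the hyper-prior term $H$.

\begin{lemma}\label{lem:transfer}
If $H$ is strictly convex on a convex set $T\subset\R_{++}^{K+1}$, then $\G$ is strictly convex on $\R^N\times T$.
\end{lemma}

\begin{proof}
Take distinct points $\bw'=(\bx',\bt')$ and $\bw''=(\bx'',\bt'')$ of $\R^N\times T$ and $\lambda\in(0,1)$. Let $\bar\bw=(\bar\bx,\bar\bt)=\lambda\bw'+(1-\lambda)\bw''$, and write $\Delta f=\lambda f(\bw')+(1-\lambda)f(\bw'')-f(\bar\bw)$. We must show that $\Delta\G>0$.

Put $\bp_j=\bz_j(\bar\bx)/\bar t_j$. Expanding the squares verifies the identity
\begin{equation}\label{eq:square}
\G(\bx,\bt)=\underbrace{\sum_{j=0}^K\frac{\|\bz_j(\bx)-t_j\bp_j\|^2}{2t_j}}_{S(\bx,\bt)}
\;+\;H(\bt)\;+\;\sum_{j=0}^K\Big(\bp_j^T\bz_j(\bx)-\frac{t_j}{2}\|\bp_j\|^2\Big).
\end{equation}
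The last sum is affine in $(\bx,\bt)$, and $S(\bar\bw)=0$. Therefore
\[
\Delta\G=\lambda S(\bw')+(1-\lambda)S(\bw'')+\Delta H,
\]
and all three terms are nonnegative. If $\bt'\neq\bt''$, then $\Delta H>0$. Otherwise $\bt'=\bar\bt$ and $\bx'\neq\bar\bx$, so $S(\bw')=\sum_j\|\bz_j(\bx')-\bz_j(\bar\bx)\|^2/(2\bar t_j)>0$ because $\bz$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convexity} and Corollary~\ref{cor:fixed}]
We have
\[
s^2h_j''(s)=\eta_j+r_j(r_j-1)(s/\vartheta_j)^{r_j}.
\]
If $r_j\geq1$, this is positive by \eqref{eq:sign}. If $r_j<1$, it equals $\eta_j\big(1-(s/\tau_j)^{r_j}\big)$ by \eqref{eq:tau}, and for $s<\tau_j$ both factors have the sign of $r_j$. Thus each $h_j$ is strictly convex on $(0,\tau_j)$, and $H$ is strictly convex on $T=\prod_{j=0}^K(0,\tau_j)$. Lemma~\ref{lem:transfer} gives the first assertion. Item~1 is the case $T=\R_{++}^{K+1}$, and item~2 follows because $T$ is open. For the corollary, take $T=\{\nu\}\times\prod_{i=1}^K(0,\tau_i)$, on which the term $h_0$ is constant.
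\end{proof}

\section{Proofs of Theorems~\ref{thm:convex_case} and~\ref{thm:general_case}}\label{app:convergence}

\begin{lemma}\label{lem:compact}
Every sublevel set of $\G$ is a compact subset of $\mathcal{D}$.
\end{lemma}

\begin{proof}
In the variable $u=(s/\vartheta_j)^{r_j}$, the function $h_j$ is $u-(\eta_j/r_j)\log u$ plus a constant. By \eqref{eq:sign}, it is bounded below and tends to $+\infty$ as $s\to0$ and as $s\to\infty$. All summands in \eqref{eq:G} are thus bounded below, so each is bounded above on a sublevel set. This confines each $t_j$ to a compact interval in $\R_{++}$. It then bounds $\bz(\bx)$, and hence $\bx$, since $\bz$ is affine and injective. The sublevel set therefore lies in a compact subset of $\mathcal{D}$, and it is closed there by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general_case}]
The values $g_k=\G(\bx^{(k)},\bt^{(k)})$ are nonincreasing, so the iterates stay in the compact set $\{\G\leq g_1\}\subset\mathcal{D}$. Let a subsequence converge to $(\bx^*,\bt^*)$. By monotonicity and continuity, $\G(\bx^*,\bt^*)=\inf_k g_k$. For every $(\bx,\bt)\in\mathcal{D}$ and $k\geq1$, the updates \eqref{eq:IAS} give
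\[
\G(\bx^*,\bt^*)\leq g_k\leq\G(\bx,\bt^{(k)}),\qquad
\G(\bx^*,\bt^*)\leq g_{k+1}\leq\G(\bx^{(k)},\bt^{(k+1)})\leq\G(\bx^{(k)},\bt).
\]
Passing to the limit along the subsequence shows that $\bx^*$ minimizes $\G(\cdot,\bt^*)$ and that $\bt^*$ minimizes $\G(\bx^*,\cdot)$. Since $\mathcal{D}$ is open, both partial gradients vanish at $(\bx^*,\bt^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex_case}]
By Theorem~\ref{thm:general_case}, limit points exist and are stationary. By Theorem~\ref{thm:convexity}, $\G$ is strictly convex on $\mathcal{D}$, so any stationary point is its unique global minimizer. The iterates lie in a compact set and have this minimizer as their only limit point, so they converge to it.
\end{proof}

\begin{remark}[The update formulas]\label{rem:updates}
Both minima in \eqref{eq:IAS} are attained by Lemma~\ref{lem:compact}. They are also unique, although the proofs do not use this. The $\bx$-update minimizes a quadratic that is positive definite by \eqref{eq:kernel}. For the $\bt$-update, put $\xi=t_j/\vartheta_j$ and $a=\|\bz_j(\bx)\|/\sqrt{\vartheta_j}$. The first-order condition is $r_j\xi^{r_j}-a^2/(2\xi)=\eta_j$, whose left side has positive derivative in $\xi$. It therefore determines a unique smooth function $\xi(a)$, and implicit differentiation gives
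\[
\xi'=\frac{2a\xi}{2r_j^2\xi^{r_j+1}+a^2},\qquad \xi(0)=(\eta_j/r_j)^{1/r_j}.
\]
This is the initial value problem by which the variance updates are computed in \cite{CPSS,LGG}.
\end{remark}

\end{document}
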